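# Alpha Tests without a Factor Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a fund has alpha depends on the benchmark, and existing multiple tests of alphas require every priced factor to be observed or strong enough to be estimated. We show that no factor model is needed. Given a bound on the Sharpe ratio that risk alone can earn, and the usual independence of alphas from risk, we construct a procedure that controls the false discovery rate in finite samples. It allows any number of omitted priced factors, of any strength, and arbitrary cross-sectional dependence. In Gaussian markets that contain a diversified zero-beta portfolio, it attains the sharp detection threshold of a model with observed factors, provided the skilled funds jointly form a near-arbitrage. The near-arbitrage condition is necessary, market by market. At its boundary we find the exact limit: the smallest false discovery rate that can be guaranteed while finding the skilled funds is the unexplained part of the squared Sharpe ratio bound, divided by the squared appraisal ratio of those funds.

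Key words: Alpha Testing, False Discovery Rate, Omitted Factors, Weak Factors, Stochastic Discount Factor, Near-Arbitrage

## 1 Introduction

A fund can look skilled for two reasons other than skill. It may have been lucky, or it may bear a risk that the benchmark leaves out. The false discovery rate (FDR) of Benjamini and Hochberg (1995), brought to fund evaluation by Barras et al. (2010), deals with luck. The benchmark problem, raised by Roll (1978), is harder, because it does not go away as the sample grows.

Giglio, Liao and Xiu (2021), henceforth GLX, address both problems. They recover the omitted factors by principal components and apply the Benjamini-Hochberg procedure to the adjusted alphas. Their guarantee requires the omitted factors to be few and pervasive, and the remaining risk to be weakly dependent and unpriced. Hedge funds make these assumptions doubtful. A niche strategy followed by thirty funds out of three thousand can carry a risk premium without being pervasive, and there may be hundreds of such strategies. One such factor can drive the FDR to one.

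In this paper we ask when skilled funds can be selected with no factor model at all. We keep the identifying assumption that alphas are independent of risk. We replace the factor structure by one economic restriction: compensation for risk cannot deliver a Sharpe ratio above a known bound $S$. Suppose that $N$ funds are observed for $T$ periods, and that about $s$ of them have alpha $a$. We obtain four results.

First, a ridge regression followed by semidefinite programs controls the FDR in finite samples (Theorem 1). The number of priced factors may exceed $T$, and the covariance matrix is unrestricted. Versions of the procedure allow dynamic strategies, nonlinear discount factors and heavy tails.

Second, consider any Gaussian market with residual volatility at most $\sigma$ and a diversified zero-beta portfolio. Under mild regularity conditions, the procedure finds all but a vanishing share of the skilled funds if, for some $\eta>0$,

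$$a\ge(1+\eta)\,\sigma\sqrt{\frac{2(1+S^2)\log(N/s)}{T}}\qquad\text{and}\qquad sa^2\to\infty \tag{1}$$

(Theorem 2 and Corollary 1). It does not need to know $s$ or $a$. The second condition says that the skilled funds together form a near-arbitrage in the sense of Ross (1976).

Third, neither condition can be improved (Theorem 3). The first is needed, with its constant, even in a one-factor model whose factor is observed. The second is needed for consistent selection in every nondegenerate market in which the bound $S$ is slack, even if the covariance matrix is known.

Fourth, the near-arbitrage boundary has an exact form (Theorem 4). Suppose that the data do follow a pervasive factor model with Sharpe ratio $S_*<S$, that individual alphas are strong, and that $sa^2/\sigma^2\to\Theta^2$. A test that is robust to omitted factors can find the skilled funds at any FDR level above

$$\tau^*=\frac{S^2-S_*^2}{\Theta^2}, \tag{2}$$

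and at no level below it. Our procedure attains this limit.

The idea is to certify a list of funds as a whole. Any single fund with a Sharpe ratio below $S$ can be explained by some admissible discount factor. But one discount factor has limited volatility, so it cannot explain many funds whose risks are unrelated. We select the largest list of which no plausible discount factor can explain more than a small fraction. This never requires estimating a factor.

Our paper belongs to the literature on factor-adjusted multiple testing, which besides GLX includes Wang et al. (2017), Lan and Du (2019) and Fan et al. (2019). Fan and Liao (2022) allow weaker factors and an overstated number of them, and Zhao et al. (2026) allow heavy tails with observed factors. As far as we know, all existing guarantees in this literature rest on a low-dimensional factor structure. Da et al. (2024) study how much alpha an investor can exploit when the factor model is given.

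We also build on performance evaluation with discount factors (Chen and Knez, 1996) and on bounds for their volatility (Hansen and Jagannathan, 1991; Cochrane and Saá-Requejo, 2000). MacKinlay (1995) uses such a bound to separate risk from other explanations of a joint test. The closest statistical work is on sensitivity analysis. Zheng et al. (2023) bound the bias from a shared confounder when outcomes have an identified factor structure. Their bounds with null controls involve a leftover budget like the numerator of (2). Lin and Fogarty (2025) show that claims about a false discovery proportion are more robust to hidden bias than individual claims, and compute them by integer programming in matched studies. Neither paper gives a detection boundary for large cross-sections.

Several of our tools are borrowed. Guarding against a confidence set for a nuisance parameter is due to Berger and Boos (1994), and Kozak et al. (2020) estimate discount factors with ridge penalties. Our critical values are of the type in Blanchard and Roquain (2008). Certifying a subset by an eigenvalue is standard in robust statistics (Steinhardt et al., 2018), and Lemma 2 uses the argument behind Pietsch factorization (see Tropp, 2009). Theorem 3(ii) combines the usual sparse testing lower bound (Abraham et al., 2024) with the variance correction of Shanken (1992).

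Section 2 describes the procedure and Section 3 concludes. Appendix A states the theorems and Appendix B proves them.

## 2 Methodology

### 2.1 Model Setup

The $N\times1$ vector of excess returns is

$$r_t=\alpha+x_t,\qquad \mathbb E(m_tx_t)=0,\quad \mathbb E m_t=1,\quad \operatorname{Var}(m_t)\le S^2. \tag{3}$$

Here $x_t$ is the return to bearing risk, and $m_t$ is an unobserved stochastic discount factor. The bound $S$ is known and fixed.

The GLX model is the case $x_t=\beta\lambda+\beta(f_t-\mathbb Ef_t)+u_t$, with $m_t=1-\lambda'\Sigma_f^{-1}(f_t-\mathbb Ef_t)$. Our leading example is a *Gaussian market*:

$$x_t\overset{iid}{\sim}\mathcal N(\Sigma b,\Sigma),\qquad b'\Sigma b\le S^2, \tag{4}$$

where $\Sigma$ is any covariance matrix and $m_t=1-b'(x_t-\Sigma b)$.

We test $\mathbb H_0^i:\alpha_i\le0$ for $i=1,\dots,N$. If $\widehat{\mathcal A}$ is the selected set, then

$$\mathrm{FDP}=\frac{\#\{i\in\widehat{\mathcal A}:\alpha_i\le0\}}{\max\{|\widehat{\mathcal A}|,1\}},\qquad \mathrm{FDR}=\mathbb E(\mathrm{FDP}).$$

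The target level is $\tau\in(0,1)$. We fix an error allowance $\delta\in(0,\tau/8]$ and put $\tau_0=\tau-4\delta$.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|y\|_N=\|y\|/\sqrt N$, and $\mathbb M=\mathrm I_N-1_N1_N'/N$.

### 2.2 Issues with Factor-Based Alpha Tests

Take a factor model with idiosyncratic errors $u_t\sim\mathcal N(0,\sigma^2\mathrm I_N)$, in which the $s$ funds of a set $H$ have alpha $a$ and the others have none. Now declare $a+s^{-1}\sum_{i\in H}u_{it}$ to be one more factor, on which the funds in $H$ have unit loadings. The result is an approximate factor model in which every alpha is zero. The returns are unchanged, and the new factor has squared Sharpe ratio $sa^2/\sigma^2$.

A test that selects $H$ in the first description makes only false discoveries in the second. The two can be told apart only by ruling out the Sharpe ratio of the new factor. Applying the bound $S$ fund by fund does not help, since it leaves a possible bias of $S$ times the fund's volatility, whatever the sample size.

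### 2.3 Estimating Alpha

Let $\bar r$ be the vector of average returns. Let $D$ be the $N\times T$ matrix with rows $d_i'$, where $d_{it}=(r_{it}-\bar r_i)/\sqrt T$. The sample covariance matrix is $\widehat\Sigma=DD'$. Note that $D$ does not depend on $\alpha$.

For any weights $w_1,\dots,w_T$ that average to one, we have the identity

$$\bar r=\alpha+Dv+\epsilon,\qquad v=\frac{1_T-w}{\sqrt T},\qquad \epsilon=\frac1T\sum_{t}w_tx_t. \tag{5}$$

When $w$ is the realized path of the discount factor, $\|v\|$ is about $S$ or less, and each $\epsilon_i$ is noise of order $T^{-1/2}$. All risk premia are thus summarized by one bounded vector in $\mathbb R^T$, however many factors there are.

The procedure takes three inputs: a bound $\bar S$ on $\|v\|$, standard errors $\mathrm{se}_i$, and a tail bound $\Psi$ for $\epsilon_i/\mathrm{se}_i$. Proposition 1 supplies them. We first run a cross-sectional regression that treats every date as a factor.

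**Algorithm 1** (Estimating $\alpha$).

S1. Set
$$\bar\sigma^2=\frac1N\sum_i\|d_i\|^2,\quad \theta=\min\Big\{\frac TN,\frac1{16}\Big\},\quad \gamma=\frac{\bar\sigma^2}{\delta^2\theta N},\quad Q=\frac1ND'\mathbb MD+\gamma \mathrm I_T.$$
If $\bar\sigma=0$, stop and select nothing.

S2. Compute $\widehat v=Q^{-1}D'\mathbb M\bar r/N$ and $\widehat\alpha=\bar r-D\widehat v$.

S3. With $\bar\epsilon=2\max_i\mathrm{se}_i/\sqrt\delta$, compute
$$\rho=\frac{\sqrt{\gamma(\bar S^2-\|\widehat v\|^2)_+}+2\sqrt\theta\,\|\mathbb M\widehat\alpha\|_N+3\bar\epsilon}{1-2\sqrt\theta}.$$

The estimate $\widehat v$ need not be consistent, and some of the $\widehat\alpha_i$ may be badly biased. What we show is that $\|Q^{1/2}(v-\widehat v)\|\le\rho$ with high probability. This ellipsoid is narrow in the directions of pervasive factors and wide in all others.

### 2.4 Controlling the False Discovery Rate

**Algorithm 2** (Largest certified list). For $j=1,\dots,\lceil\log_2N\rceil$, let $k_j=\lceil N2^{-j}\rceil$, and let $c_j$ solve $\Psi(c_j)=\delta2^{-j}/\{j(j+1)\}$.

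S1. For each $j$, compute the margins $g_{ij}=\widehat\alpha_i-c_j\mathrm{se}_i$. For the candidates $\mathcal C_j=\{i:g_{ij}>0\}$, set $q_{ij}=\rho\,Q^{-1/2}d_i/g_{ij}$.

S2. For each $j$, solve the semidefinite program
$$\Omega_j=\max_{\omega\in[0,1]^{\mathcal C_j}}\sum_i\omega_i\quad\text{subject to}\quad\sum_i\omega_i\,q_{ij}q_{ij}'\preceq\tau_0\Big(\sum_i\omega_i\Big)\mathrm I_T. \tag{6}$$
Funds outside $\mathcal C_j$ get weight zero.

S3. Take the smallest $j$ with $\Omega_j\ge k_j$, and let $\omega$ be the corresponding solution. If there is no such $j$, select nothing.

S4. Select exactly $\lfloor\Omega_j\rfloor$ funds, including fund $i$ with probability $\omega_i\lfloor\Omega_j\rfloor/\Omega_j$. Systematic sampling does this.

An unskilled fund becomes a candidate either by luck or because the bias $d_i'(v-\widehat v)$ covers its margin. The critical values limit the first case. The constraint in (6) ensures that no point of the ellipsoid covers the margins of more than a fraction $\tau_0$ of the list.

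The power comes from the independence of skill and risk. The skilled funds are a random subset of the universe, so their exposures are diversified and they satisfy (6). A cluster of funds that share an omitted factor does not.

Formula (2) gives a sense of scale. Suppose the annual Sharpe ratio bound is 1.2 and the pervasive factors earn 0.8. A 5% FDR then requires a combined annual appraisal ratio above 4. That is the appraisal ratio of 64 uncorrelated funds with 0.5 each.

### 2.5 Dealing with Attrition and Unrestricted Alphas

One can skip Algorithm 1 and run Algorithm 2 with $\widehat\alpha=\bar r$, $Q=\mathrm I_T$ and $\rho=\bar S$. Proposition 2 shows that the resulting list controls the FDR relative to every admissible discount factor, with no assumption on the alphas. Funds may then enter and leave the sample in response to past performance. The cost is that pervasive factors are no longer hedged, so this version is powerful mainly for market-neutral funds.

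## 3 Conclusion

A factor model is not needed to control false discoveries among thousands of alphas. A bound on the Sharpe ratio suffices. Skilled funds can then be selected consistently when they stand out from the noise individually and form a near-arbitrage collectively, and in general not otherwise.

Our results are theoretical, and the finite-sample constants are conservative. When the t-statistics of the skilled funds stay bounded, the procedure remains valid but we make no claim of optimality. Attaining (1) under performance-dependent attrition and pervasive factors together also remains open.

# Appendix

## A Theory

For $a>0$, let $H=\{i:\alpha_i\ge a\}$ and $s=\mathbb E|H|$. The *power* of a procedure is $\mathbb E|\widehat{\mathcal A}\cap H|/s$. In limit statements $N,T\to\infty$, and the market and the law of the alphas may change with $(N,T)$.

### A.1 Technical Assumptions

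**Assumption 1.** *The $\alpha_i$ are i.i.d. and independent of $\{x_t,m_t:t\le T\}$.*

This is the counterpart of Assumption 2(ii) in GLX. The common law is unknown, and it need not be sparse or centered.

**Assumption 2.** *The constant $\bar S$ is known, and each $\mathrm{se}_i\ge0$ is a function of $D$. The known function $\Psi$ is continuous and strictly decreasing, with $\Psi(0)\ge1/2$ and $\int_0^\infty z\Psi(z)dz\le1$. There are weights $w$ averaging to one and an event $\mathcal G$, both determined by $\{x_t,m_t\}$, such that, with $v$ and $\epsilon$ as in (5):*

*(i) $\mathbb P(\mathcal G)\ge1-\delta$, and $\|v\|\le\bar S$ on $\mathcal G$;*

*(ii) $\mathbb P(\mathcal G\cap\{\pm\epsilon_i>z\,\mathrm{se}_i\})\le\Psi(z)$ for each sign, each $i$ and all $z>0$.*

This assumption involves one fund at a time, so it does not restrict dependence across funds. The next result derives it from (3).

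**Proposition 1.** *Assumption 2 holds in each of the following cases.*

*(i) (Gaussian markets.) Model (4) holds. Let $P$ be any fixed $N\times J$ matrix of control portfolios, with $0\le J\le T-5$. Let $\mathrm{RSS}_i$ be the residual sum of squares from regressing $r_{it}$ on a constant and $P'r_t$. Take $\bar S^2$ to be the $1-\delta$ quantile of $\chi^2_{J+1}(TS^2)/\chi^2_{T-J-1}$, a ratio of independent variables whose numerator is noncentral. Take*
$$\mathrm{se}_i^2=\frac{(1+\bar S^2)\,\mathrm{RSS}_i}{T(T-J-2)},\qquad\Psi(z)=\mathbb P(t_{T-J-2}>z).$$

*(ii) (Dynamic strategies.) The process $(x_t,m_t)$ is adapted to a filtration, with $\mathbb E_{t-1}m_t=1$ and $\operatorname{Var}_{t-1}(m_t)\le S^2$. For known $\varsigma_i$ and all real $y$, $\mathbb E_{t-1}\exp(ym_tx_{it})\le\exp(y^2\varsigma_i^2/2)$. Also $T\ge8S^2/\delta$. Take $\bar S=S\sqrt{8/\delta}$, $\mathrm{se}_i=2\varsigma_i/\sqrt T$ and $\Psi(z)=e^{-z^2/2}$.*

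*(iii) (Heavy tails.) The pairs $(x_t,m_t)$ are i.i.d. and satisfy (3), with $\mathbb Em_t^4\le B^4$ for a known constant $B$. For a constant $C$ and all $i$, $0<\mathbb E|m_tx_{it}|^3\le C(\mathbb Em_t^2x_{it}^2)^{3/2}<\infty$. Also $\delta$ is fixed, $\log N=o(T^{1/3})$, and $N,T$ are large enough. Take $\bar S=2B(3/\delta)^{1/4}$, $\mathrm{se}_i=4\bar S^2\widehat\varsigma_i/\sqrt T$ and $\Psi(z)=e^{-z^2/2}$, where $\widehat\varsigma_i^4=T^{-1}\sum_t(r_{it}-\bar r_i)^4$.*

The last assumption is used only for power.

**Assumption 3.** *$T=o(N)$, and:*

*(i) $\bar S$, $\|v\|$, $\sqrt T\|\epsilon\|_N$, $\sqrt T\max_i\mathrm{se}_i$, $\bar\sigma$ and $1/\bar\sigma$ are $O_P(1)$;*

*(ii) some portfolio $p$ has $1_N'p=1$, $\|p\|^2=O(1/N)$ and $p'\widehat\Sigma p=O_P(1/T)$;*

*(iii) $\operatorname{Var}(\alpha_i)=O(sa^2/N+1/T)$.*

Condition (i) fixes the scale. Condition (ii) asks for a diversified zero-beta portfolio. In the GLX model it follows from their Assumption 3(v), and Theorem 3(iii) shows that some such condition is unavoidable. Condition (iii) allows every fund to have an alpha of the order of its standard error, in addition to the large alphas.

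### A.2 Main Theoretical Results

**Theorem 1.** *Under Assumptions 1 and 2, for all $N\ge2$ and $T$, Algorithms 1 and 2 satisfy $\mathrm{FDR}\le\tau$.*

**Theorem 2.** *Suppose Assumptions 1–3 hold, with $\tau$, $\delta$ and $\eta\in(0,1]$ fixed. Suppose $s\to\infty$, $Ta^2\to\infty$ and $sa^2\to\infty$. Let $j$ be any sequence of indices with $k_j=o(s)$. Then the number of unselected funds with*
$$\alpha_i\ge\max\{a,(1+\eta)c_j\mathrm{se}_i\}$$
*is $o_P(s)$.*

This covers dense alphas, with $s$ proportional to $N$, as well as sparse ones.

To obtain the sharp constant, call a sequence of Gaussian markets and control portfolios *regular with residual volatility $\sigma$*, for a constant $\sigma>0$, if:

- $T=o(N)$, $\log N=o(T)$ and $J=o(T)$;
- $\max_i\Sigma_{ii}$ and $N/\operatorname{tr}\Sigma$ are bounded;
- some $p$ has $1_N'p=1$, $\|p\|^2=O(1/N)$ and $p'\Sigma p=O(1/T)$;
- $\max_i\operatorname{Var}(x_{it}\mid P'x_t)\le\sigma^2+o(1)$.

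Define $a^*=\sigma\sqrt{2(1+S^2)\log(N/s)/T}$.

**Corollary 1.** *Consider a regular sequence, with the inputs of Proposition 1(i) and $\tau,\delta,\eta$ fixed. Suppose Assumptions 1 and 3(iii) hold, $s\to\infty$ and $s=o(N)$. If $a\ge(1+\eta)a^*$ and $sa^2\to\infty$, then the power tends to one.*

With $J=0$, $\sigma$ bounds total volatility. If a pervasive factor model happens to hold, with bounded loadings and bounded $\|\operatorname{Cov}(u_t)\|$, controls reduce $\sigma$ to idiosyncratic volatility. Take $J$ individual funds whose loading matrix $\beta_{\mathcal J}$ has a diverging smallest singular value. The hedge $\beta_i'(\beta_{\mathcal J}'\beta_{\mathcal J})^{-1}\beta_{\mathcal J}'x_{\mathcal J,t}$ then leaves $u_{it}$ plus a term of vanishing variance.

### A.3 Impossibility Results

Call a procedure, possibly randomized, *valid at level $\tau$* if its FDR is at most $\tau$ in every Gaussian market (4) under Assumption 1.

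In the *two-group design*, $\alpha_i=an_i$, where the $n_i$ are i.i.d. Poisson with $\mathbb P(n_i\ge1)=s/N$, $s\to\infty$ and $s=o(N)$. All but $o_P(s)$ funds then have alpha $0$ or $a$, and Assumption 3(iii) holds.

**Theorem 3.** *Consider the two-group design and any sequence of procedures valid at level $\tau$.*

*(i) Take any Gaussian markets with $\Sigma\succeq\sigma^2\mathrm I_N$ and $\limsup b'\Sigma b\le S_*^2<S^2$. If $\limsup sa^2/\sigma^2\le\Theta^2\in(0,\infty)$, then, with $\tau^*$ as in (2),*
$$\limsup\ \mathrm{power}\le\frac{\tau}{\min\{1,\tau^*\}}.$$
*This holds even if $\Sigma$ is known.*

*(ii) Suppose $T=o(N)$, $\log N=o(T)$ and $a\le(1-\eta)a^*$ for a fixed $\eta\in(0,1)$. Then $\limsup\mathrm{power}\le\tau$ along some regular sequence of one-factor markets with $J=0$ and residual volatility $\sigma$. This holds even if the factor is observed.*

*(iii) Take any Gaussian markets with $\Sigma$ invertible and $\sqrt{b'\Sigma b}+a\sqrt{1_N'\Sigma^{-1}1_N}\le S$. Then $\limsup\mathrm{power}\le\tau$.*

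Corollary 1 holds for every fixed $\tau$, hence also when $\tau\to0$ slowly enough. This gives a characterization. Take the two-group design in any regular sequence with eigenvalues bounded away from zero, $\limsup b'\Sigma b<S^2$ and $a\ge(1+\eta)a^*$. *Valid procedures with level tending to zero and power tending to one exist if and only if $sa^2\to\infty$.*

### A.4 The Exact Limit at the Near-Arbitrage Boundary

**Theorem 4.** *Let $x_t=\beta f_t+\sigma u_t$, where $f_t\sim\mathcal N(\lambda,\mathrm I_K)$ and $u_t\sim\mathcal N(0,\mathrm I_N)$ are independent and i.i.d. over time. Let $K$, $\lambda$ and $\sigma$ be fixed, with $S_*=\|\lambda\|<S$. Suppose the rows of $\beta$ are bounded and the eigenvalues of $\beta'\mathbb M\beta/N$ are bounded away from zero. Consider the two-group design with*
$$T=o(N),\qquad Ta^2/\log N\to\infty,\qquad sa^2/\sigma^2\to\Theta^2\in(0,\infty).$$

*(i) If $\tau>\tau^*$, then Algorithms 1 and 2 are valid at level $\tau$ and have power tending to one. Here they use Proposition 1(i) with $J=0$ and $\delta=\min\{\tau/8,(\log N)^{-1/2}\}$.*

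*(ii) If $\tau<\tau^*$, then no procedure valid at level $\tau$ has power tending to one.*

### A.5 When Alphas Are Unrestricted

Here we drop (3) and Assumption 1. Let $r_t$ be any adapted process, with $r_{it}=0$ when fund $i$ is not in the sample.

**Proposition 2.** *Let $T\ge8S^2/\delta$. Run Algorithm 2 with $\widehat\alpha=\bar r$, $Q=\mathrm I_T$, $\rho=\bar S$ and the inputs of Proposition 1(ii). Let $m_t$ be any adapted process with $\mathbb E_{t-1}m_t=1$ and $\operatorname{Var}_{t-1}(m_t)\le S^2$. Put $\alpha_{it}=\mathbb E_{t-1}(m_tr_{it})$, and suppose $m_tr_{it}-\alpha_{it}$ satisfies the exponential bound of Proposition 1(ii). Then $\mathrm{FDR}\le\tau$ for the hypotheses $\sum_t\alpha_{it}\le0$.*

*Moreover, in any set $\mathcal B$ of funds with margins $g_{ij}\ge g>0$, at most $\bar S^2\|\widehat\Sigma_{\mathcal{BB}}\|/(\tau_0g^2)$ receive weight below one in (6).*

If membership at date $t$ is decided at date $t-1$, by any rule, then $\sum_t\alpha_{it}$ is the fund's cumulative conditional alpha while in the sample.

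## B Technical Proofs

Throughout, write

$$e=v-\widehat v,\quad \Delta=\|Q^{1/2}e\|,\quad A=\frac1N\mathbb MDQ^{-1}D'\mathbb M,\quad \zeta=\frac1NQ^{-1/2}D'\mathbb M(\alpha+\epsilon).$$

Then $0\preceq A\preceq\mathbb M$ and $\operatorname{tr}A\le\bar\sigma^2/\gamma=\delta^2\theta N$. From (5),

$$\widehat\alpha=\alpha+\epsilon+De,\qquad Q^{1/2}e=\gamma Q^{-1/2}v-\zeta. \tag{B.1}$$

Since $\|Q^{-1/2}D'\mathbb My/N\|^2=y'Ay/N$ for every $y$, and $\|\mathbb MDe\|_N\le\Delta$, we have

$$\|\zeta\|\le\sqrt{\alpha'A\alpha/N}+\|\epsilon\|_N,\qquad \big|\,\|\mathbb M\widehat\alpha\|_N-\|\mathbb M\alpha\|_N\big|\le\|\epsilon\|_N+\Delta. \tag{B.2}$$

### B.1 Proof of Theorem 1

**Lemma 1.** $\mathbb P(\mathcal G\cap\{\Delta\le\rho\})\ge1-3\delta$.

*Proof.* Assumption 2 gives $\mathbb E[1_{\mathcal G}(\epsilon_i/\mathrm{se}_i)^2]\le4\int z\Psi(z)dz\le4$, with the convention $0/0=0$. By Markov's inequality, $\mathbb P(\mathcal G\cap\{\|\epsilon\|_N>\bar\epsilon\})\le\delta$.

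Let $y=\mathbb M\alpha/\|\mathbb M\alpha\|$, with $y=0$ if $\mathbb M\alpha=0$. The matrix $\mathbb Eyy'$ is invariant to permutations, annihilates $1_N$, and has trace at most one. Hence $\mathbb Eyy'\preceq\mathbb M/(N-1)$. Since $A$ is independent of $y$, we get $\mathbb E\,y'Ay\le\delta^2\theta N/(N-1)\le\delta\theta$. Thus $\alpha'A\alpha\le\theta\|\mathbb M\alpha\|^2$ with probability at least $1-\delta$.

Suppose $\mathcal G$ occurs and both bounds hold. By (B.1), $\Delta^2\le\gamma e'v+\Delta\|\zeta\|$. Also $2e'v=\|v\|^2-\|\widehat v\|^2+\|e\|^2$ and $\gamma\|e\|^2\le\Delta^2$. Therefore

$$\Delta^2\le R^2+2\Delta\|\zeta\|,\qquad R^2=\gamma(\bar S^2-\|\widehat v\|^2)_+,$$

and so $\Delta\le R+2\|\zeta\|$. By (B.2),

$$\Delta\le R+2\sqrt\theta\,(\|\mathbb M\widehat\alpha\|_N+\bar\epsilon+\Delta)+2\bar\epsilon.$$

Since $2\sqrt\theta\le1/2$, this rearranges to $\Delta\le\rho$. Q.E.D.

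Let $L_j=\#\{i:\epsilon_i>c_j\mathrm{se}_i\}$ and $\Lambda=\sum_jL_j/k_j$. By Assumption 2,

$$\mathbb E(1_{\mathcal G}\Lambda)\le\sum_j\frac{\delta}{j(j+1)}\le\delta. \tag{B.3}$$

Let $j$ and $\omega$ be those chosen in S3 of Algorithm 2. Consider a candidate with $\alpha_i\le0$ and $\epsilon_i\le c_j\mathrm{se}_i$. By (B.1), $0<g_{ij}\le d_i'e$. If $\rho>0$, this gives $(q_{ij}'Q^{1/2}e/\rho)^2\ge1$. Summing with weights $\omega_i$, and using (6) and $\Omega_j\ge k_j$,

$$\frac1{\Omega_j}\sum_{i:\alpha_i\le0}\omega_i\le\Lambda+\tau_0\frac{\Delta^2}{\rho^2}. \tag{B.4}$$

If $\rho=\Delta=0$, there is no such candidate and the last term can be dropped.

The left side of (B.4) is the expectation of the FDP over the sampling in S4. Lemma 1 and (B.3) now give $\mathrm{FDR}\le\delta+\tau_0+3\delta=\tau$. Q.E.D.

### B.2 Proof of Theorem 2

The next lemma shows that the funds left out by (6) must share a large exposure to some direction.

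**Lemma 2.** *Let $\omega$ solve (6), and let $\mathcal B$ be any set of candidates with $\omega_i<1$. Then*

$$\tau_0|\mathcal B|\le\Big\|\sum_{i\in\mathcal B}q_{ij}q_{ij}'\Big\|\qquad\text{and}\qquad|\mathcal B|\le\sqrt{\frac{\pi}{2\tau_0}}\ \sup_{\|y\|\le1}\sum_{i\in\mathcal B}|q_{ij}'y|.$$

*Proof.* Assume $\mathcal B$ is nonempty, and let $\phi$ be a probability vector on it. If $\|\sum_i\phi_iq_{ij}q_{ij}'\|\le\tau_0$, then adding a small multiple of $\phi$ to $\omega$ keeps it feasible and raises the objective. So this norm exceeds $\tau_0$ for every $\phi$. The uniform $\phi$ gives the first claim.

The norm equals the maximum of $\sum_i\phi_iq_{ij}'\Pi q_{ij}$ over matrices $\Pi\succeq0$ with unit trace. By the minimax theorem, one such $\Pi$ satisfies $q_{ij}'\Pi q_{ij}\ge\tau_0$ for all $i\in\mathcal B$. With $\xi\sim\mathcal N(0,\Pi)$,

$$\sqrt{\tau_0}\,|\mathcal B|\le\sqrt{\frac\pi2}\ \mathbb E\sum_{i\in\mathcal B}|q_{ij}'\xi|\le\sqrt{\frac\pi2}\ \mathbb E\|\xi\|\sup_{\|y\|\le1}\sum_{i\in\mathcal B}|q_{ij}'y|.$$

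Finally, $\mathbb E\|\xi\|\le1$. Q.E.D.

**Step 1. A deterministic bound.** Define

$$W=\sup_{\|y\|\le1}\sum_{i\in H}|d_i'Q^{-1/2}y|,\qquad \Xi=\frac4{\eta a}\Big\{\sum_{i\in H}|\epsilon_i|+\Big(\Delta+\rho\sqrt{\tfrac{\pi}{2\tau_0}}\Big)W\Big\}.$$

Let $H^*\subset H$ be the funds that satisfy the inequality in the theorem. Fix $l\le j$, so that $c_l\le c_j$. Each $i\in H^*$ has $\alpha_i-c_l\mathrm{se}_i\ge\eta a/2$.

By (B.1), $\sum_H|\widehat\alpha_i-\alpha_i|\le\sum_H|\epsilon_i|+\Delta W$. Hence at most $4(\sum_H|\epsilon_i|+\Delta W)/(\eta a)$ funds in $H^*$ have $g_{il}<\eta a/4$. Applying Lemma 2 to the others shows that at most $\Xi$ funds in $H^*$ have weight below one in program $l$.

If S3 chooses some $l\le j$, then S4 drops fewer than one fund of full weight in expectation. Otherwise $\Omega_j<k_j$, which forces $|H^*|\le\Xi+k_j$. In both cases at most $\Xi+k_j+O_P(1)$ funds in $H^*$ are unselected.

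**Step 2. Bounding $W$.** Let $\bar d=D'1_N/N$. For any $y\in\mathbb R^T$ we have $Dy=\mathbb MDy+1_N\bar d'y$. Multiplying by the portfolio $p$ of Assumption 3(ii) gives $\bar d'y=p'Dy-p'\mathbb MDy$. By the Cauchy-Schwarz inequality,

$$|\bar d'y|\le\Gamma\|Q^{1/2}y\|,\qquad\Gamma^2=p'\widehat\Sigma p/\gamma+N\|p\|^2.$$

It follows that $N^{-1}\sum_i|d_i'Q^{-1/2}y|\le1+\Gamma$ whenever $\|y\|\le1$. For large $N$ we have $\theta=T/N$ and $\gamma=\bar\sigma^2/(\delta^2T)$, so $\Gamma=O_P(1)$.

Given $\{x_t,m_t\}$, the indicators $1\{i\in H\}$ are i.i.d. with mean $s/N$. We center them, symmetrize with independent random signs $\xi_i$, and remove the absolute values by the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12). Each of the last two steps costs a factor of at most two. Thus, conditionally,

$$\mathbb EW\le s(1+\Gamma)+4\,\mathbb E\Big\|\sum_{i\in H}\xi_iQ^{-1/2}d_i\Big\|\le s(1+\Gamma)+4\sqrt{s\bar\sigma^2/\gamma}.$$

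Therefore $W=O_P(s+\sqrt{sT})$. Similarly, $\sum_H|\epsilon_i|$ has conditional mean at most $s\|\epsilon\|_N$, so it is $O_P(s/\sqrt T)$.

**Step 3. Bounding $\Delta$ and $\rho$.** Let $\sigma_\alpha^2=\operatorname{Var}(\alpha_i)$. Then $\mathbb E\,\alpha'A\alpha/N\le\theta\sigma_\alpha^2$ and $\|\mathbb M\alpha\|_N=O_P(\sigma_\alpha)$. By (B.1), $\Delta\le\sqrt\gamma\|v\|+\|\zeta\|$. With (B.2), the definition of $\rho$ and Assumption 3, this gives

$$\Delta+\rho=O_P\big(T^{-1/2}+\sqrt\theta\,\sigma_\alpha\big)=O_P\big(T^{-1/2}+a\sqrt{sT}/N\big).$$

Combining Steps 2 and 3 and using $s\le N$,

$$\frac\Xi s=O_P\Big(\frac1{a\sqrt T}+\frac1{a\sqrt s}+\sqrt{\frac TN}\Big)=o_P(1).$$

Q.E.D.

### B.3 Proof of Proposition 1

(i) Every portfolio $c$ satisfies $\mathbb E\,c'x_t=\operatorname{Cov}(c'x_t,b'x_t)$. So its Sharpe ratio is at most $S$, and its mean is zero if it is uncorrelated with $b'x_t$.

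Let $h_t$ be a basis, with nonsingular covariance matrix and dimension $\ell\le J+1$, of the span of $b'x_t$ and $P'x_t$. Write $x_{it}=\phi_i'h_t+u_{it}$ with $u_{it}$ uncorrelated with $h_t$. Then $u_{it}$ is independent of $h_t$ and has mean zero.

Let $\bar h$ and $\widehat\Sigma_h$ be the sample mean and covariance of $h_t$, with divisor $T$. Put

$$w_t=1-\bar h'\widehat\Sigma_h^{-1}(h_t-\bar h),$$

with $w_t=1$ if $\ell=0$. These weights average to one. They satisfy $\sum_tw_th_t=0$ and $\|v\|^2=\bar h'\widehat\Sigma_h^{-1}\bar h$.

By the distribution of Hotelling's statistic, $\|v\|^2\sim\chi^2_\ell(TS_h^2)/\chi^2_{T-\ell}$, where $S_h\le S$ is the maximal Sharpe ratio of $h_t$. This is stochastically no larger than the ratio defining $\bar S^2$. So $\mathcal G=\{\|v\|\le\bar S\}$ has probability at least $1-\delta$.

Given $\{h_t\}$, the variable $\epsilon_i=T^{-1}\sum_tw_tu_{it}$ is centered normal with variance $(1+\|v\|^2)\operatorname{Var}(u_{it})/T$. It is independent of the residual sum of squares from regressing $r_{it}$ on $(1,h_t)$. That sum is distributed as $\operatorname{Var}(u_{it})\chi^2_{T-\ell-1}$ and is at most $\mathrm{RSS}_i$. Since $T-\ell-1\ge T-J-2$, the Student tail bound follows. Finally, $\int z\Psi(z)dz=\mathbb E\,t_{T-J-2}^2/4\le3/4$.

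(ii) Let $\bar m$ be the sample mean of $m_t$, and let

$$\mathcal G=\Big\{\bar m\ge\tfrac12,\ \ \tfrac1T\textstyle\sum_t(m_t-1)^2\le2S^2/\delta\Big\}.$$

By the inequalities of Chebyshev and Markov, each condition fails with probability at most $\delta/2$. Set $w_t=m_t/\bar m$ if $\bar m\ge1/2$, and $w_t=1$ otherwise. On $\mathcal G$ we have $\|v\|^2\le8S^2/\delta$, and $\pm\epsilon_i>z\,\mathrm{se}_i$ implies $\pm\sum_tm_tx_{it}>z\varsigma_i\sqrt T$. By Chernoff's bound, the last event has probability at most $e^{-z^2/2}$.

(iii) Let $Z_i=\sum_tm_tx_{it}/(\sum_tm_t^2x_{it}^2)^{1/2}$. Under the third-moment condition, Jing et al. (2003) show that $\mathbb P(\pm Z_i\ge z)/\{1-\Phi(z)\}\to1$, uniformly in $i$ and in $0\le z\le o(T^{1/6})$. So for large $T$, $\mathbb P(\pm Z_i>z)\le e^{-z^2/2}$ for all $0\le z\le2\sqrt{\log N}$.

Take $w$ as in (ii). Let $\mathcal G$ be the event that $\bar m\ge1/2$, $T^{-1}\sum_tm_t^4\le3B^4/\delta$ and $\max_i|Z_i|\le2\sqrt{\log N}$. It fails with probability at most $4B^2/T+\delta/3+2/N\le\delta$.

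On $\mathcal G$ we have $T^{-1}\sum_tw_t^4\le\bar S^4$, and hence $\|v\|\le\bar S$. By (5), the sample mean of $x_{it}$ satisfies $|\bar x_i|\le\bar S\widehat\varsigma_i+|\epsilon_i|$. Since $\bar S\ge1$,

$$|\epsilon_i|=\frac{|Z_i|}{\sqrt T}\Big(\frac1T\sum_tw_t^2x_{it}^2\Big)^{1/2}\le\frac{|Z_i|\bar S}{\sqrt T}(\widehat\varsigma_i+|\bar x_i|)\le\frac{|Z_i|}{\sqrt T}\big(2\bar S^2\widehat\varsigma_i+\bar S|\epsilon_i|\big).$$

For large $T$ we have $|Z_i|\bar S\le\sqrt T/2$ on $\mathcal G$, so $|\epsilon_i|\le|Z_i|\,\mathrm{se}_i$. The variables $\epsilon_i$ and $Z_i$ have the same sign, so the tail bound holds for $z\le2\sqrt{\log N}$. For larger $z$ the event in Assumption 2(ii) is empty. Q.E.D.

### B.4 Proof of Corollary 1

Since $J=o(T)$, we have $\bar S\to S$ and $\|v\|=O_P(1)$. The conditional variance of $\epsilon_i$ in Section B.3 gives $\|\epsilon\|_N=O_P(T^{-1/2})$. Each $\mathrm{RSS}_i$ is $\operatorname{Var}(x_{it}\mid P'x_t)$ times a chi-square variable with at most $T$ degrees of freedom. Since $\log N=o(T)$, a union bound gives

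$$\max_i\mathrm{se}_i\le(1+o_P(1))\,\sigma\sqrt{(1+S^2)/T}.$$

Also $\bar\sigma^2=\operatorname{tr}\Sigma/N+o_P(1)$ and $\mathbb E\,p'\widehat\Sigma p\le p'\Sigma p$. So Assumption 3 holds.

Choose $L\to\infty$ with $L=o(s)$ and $\log L=o(\log(N/s))$, and take $j$ with $2^j\asymp LN/s$. Then $k_j=o(s)$ and $-\log\Psi(c_j)=(1+o(1))\log(N/s)=o(T)$.

For fixed $\varepsilon\in(0,1)$, bounding the numerator and denominator of a Student variable separately gives $\Psi(z)\le e^{-(1-\varepsilon)z^2/2}+e^{-C_\varepsilon T}$ for some $C_\varepsilon>0$. Hence $c_j^2\le(2+o(1))\log(N/s)$.

We may assume $\eta\le1$. Then $(1+\eta/2)c_j\max_i\mathrm{se}_i\le a$ with probability tending to one. By Theorem 2, only $o_P(s)$ funds in $H$ are unselected. Since $|H|/s\to1$ in $L^2$, the power tends to one. Q.E.D.

### B.5 Proof of Theorem 3

Let $\nu\sim s/N$ be the Poisson mean. The count $V=\#\{i:n_i\ge2\}$ has $\mathbb EV\le N\nu^2=o(s)$. Fix $\varepsilon>0$ and let $\mathcal E=\{|\widehat{\mathcal A}\cap H|>\varepsilon s\}$. Then

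$$\mathrm{power}\le\varepsilon+\mathbb P(\mathcal E)+o(1). \tag{B.5}$$

On $\mathcal E$, the share of selected funds with $n_i\le1$ is at least $1-V/(\varepsilon s)$. In each part we bound $\mathbb P(\mathcal E)$ and then let $\varepsilon\to0$.

(i) Fix $0<\kappa<\min\{1,\tau^*\}$. Write $n=n^{(1)}+n^{(2)}$, where the entries are independent Poisson variables with means $\kappa\nu$ and $(1-\kappa)\nu$. Given $n^{(1)}$, the same returns follow a rival model with i.i.d. alphas $an^{(2)}$, the same $\Sigma$, and $\widetilde b=b+a\Sigma^{-1}n^{(1)}$. We have

$$\widetilde b'\Sigma\widetilde b\le b'\Sigma b+2a\,b'n^{(1)}+a^2\|n^{(1)}\|^2/\sigma^2.$$

By Chebyshev's inequality, $\|n^{(1)}\|^2=(\kappa+o_P(1))s$. Since $\|b\|\le S/\sigma$,

$$a\,\mathbb E|b'n^{(1)}|\le a\nu\sqrt N\,S/\sigma=O(\sqrt{s/N})\to0.$$

Thus $\widetilde b'\Sigma\widetilde b\le S_*^2+\kappa\Theta^2+o_P(1)$, and $S_*^2+\kappa\Theta^2<S^2$. The rival therefore satisfies (4) with probability tending to one. By validity, the expected share of selected funds with $n_i^{(2)}=0$ is at most $\tau+o(1)$.

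On the other hand, given $n$, the returns and the selected set, $n_i^{(2)}=0$ has probability $\kappa^{n_i}$. This is at least $\kappa$ when $n_i\le1$. So the same expected share is at least $\kappa\mathbb P(\mathcal E)-o(1)$. Apply (B.5) and let $\kappa\uparrow\min\{1,\tau^*\}$.

(ii) Choose $L\to\infty$ with $L\log N=o(T)$. Let $x_{it}=\beta_if_t+\sigma u_{it}$, where $f_t\sim\mathcal N(S,1)$, $u_{it}\sim\mathcal N(0,1)$ and $\beta_i\sim\mathcal N(0,\sigma^2L/T)$ are all independent.

For every $\beta$ this is a market (4), because its squared Sharpe ratio is $S^2\|\beta\|^2/(\sigma^2+\|\beta\|^2)$. With probability tending to one, $\max_i\beta_i^2\le4\sigma^2L\log N/T$ and $(1_N'\beta/N)^2\le1/T$. Such loadings give a regular sequence with $p=1_N/N$. It therefore suffices to bound the power averaged over $\beta$.

Given $f=(f_1,\dots,f_T)'$ and $n$, the return histories $R_i\in\mathbb R^T$ are independent $\mathcal N(an_i1_T,\Upsilon)$, with $\Upsilon=\sigma^2(\mathrm I_T+Lff'/T)$. A sufficient statistic for $n_i$ is

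$$Y_i=\frac{1_T'\Upsilon^{-1}R_i}{(1_T'\Upsilon^{-1}1_T)^{1/2}}\sim\mathcal N(\mu n_i,1),$$

where

$$\mu^2=\frac{Ta^2}{\sigma^2}\Big(1-\frac{L\bar f^2}{1+L\|f\|^2/T}\Big)=\frac{Ta^2(1+o_P(1))}{\sigma^2(1+S^2)}.$$

So $\mu^2\le2(1-\eta)\log(N/s)$ with probability tending to one.

Let $z=\{\log(N/s)\}^{1/4}$. On that event, a fund with $Y_i\le\mu+z$ has posterior probability of $n_i=1$ at most

$$\nu\exp(\mu Y_i-\mu^2/2)\le\nu\exp(\mu^2/2+\mu z)\le2(s/N)^\eta e^{2z^3}\to0.$$

Hence the expected share of selected funds with $n_i=1$ and $Y_i\le\mu+z$ is $o(1)$. The expected number of other funds in $H$ is at most $s\{1-\Phi(z)\}+\mathbb EV=o(s)$. It follows that $\mathbb E[1_{\mathcal E}(1-\mathrm{FDP})]=o(1)$. Validity gives $\mathbb P(\mathcal E)\le\tau+o(1)$.

(iii) The same returns follow the model with alphas $\alpha_i-a$ and $\widetilde b=b+a\Sigma^{-1}1_N$, which satisfies (4) by the triangle inequality. In that model every fund with $n_i\le1$ is null. So $\mathbb P(\mathcal E)\le\tau+o(1)$. Q.E.D.

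### B.6 Proof of Theorem 4

This is a market (4) with $b=\beta(\sigma^2\mathrm I_K+\beta'\beta)^{-1}\lambda$. It has $\|b\|^2=O(1/N)$, $\beta'b\to\lambda$ and $b'\Sigma b\to S_*^2$. Part (ii) thus follows from Theorem 3(i). Validity in part (i) follows from Theorem 1. It remains to prove that the power tends to one.

The hypotheses imply $s\log N=o(T)$. We have $\delta\to0$, $\tau_0\to\tau$ and $\bar S\to S$. For large $N$, $\gamma=\bar\sigma^2\log N/T$, so $s\gamma\to0$ and $N\gamma\to\infty$ in probability.

Write $D=\beta F'+\sigma U$. Here $F$ ($T\times K$) and $U$ ($N\times T$) contain the demeaned factors and errors, divided by $\sqrt T$.

**Step 1. $\|F'Q^{-1/2}\|=O_P(1)$.** Let $G=\mathbb M\beta(\beta'\mathbb M\beta)^{-1}$. Then $G=\mathbb MG$, $G'\beta=\mathrm I_K$, $\|G\|=O(N^{-1/2})$ and $\|G'U\|=O_P(N^{-1/2})$. For any $y$, we have $F'y=G'\mathbb MDy-\sigma G'Uy$. Therefore

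$$\|F'y\|\le\big(\sqrt N\|G\|+\sigma\|G'U\|/\sqrt\gamma\big)\|Q^{1/2}y\|,$$

and the factor in parentheses is $O_P(1)$.

**Step 2. $\Delta^2/\gamma\to0$ and $\rho^2/\gamma\to S^2-S_*^2$ in probability.** If $\lambda=0$, then $v=0$. Otherwise Section B.3, with $h_t=b'x_t$, gives $v=(\bar h/\widehat\Sigma_h)D'b$. Here $\bar h/\widehat\Sigma_h\to1$ in probability, and $\|D'b-F\lambda\|=o_P(1)$. In both cases $\|v-F\lambda\|=o_P(1)$ and $\|v\|=S_*+o_P(1)$.

By Step 1, $\gamma\|Q^{-1/2}v\|=o_P(\sqrt\gamma)$. Since $\|\mathbb M\alpha\|_N=O_P(N^{-1/2})$, (B.2) gives $\|\zeta\|=O_P(T^{-1/2})=o_P(\sqrt\gamma)$. Hence $\Delta=o_P(\sqrt\gamma)$ by (B.1).

It follows that $\|e\|\le\Delta/\sqrt\gamma=o_P(1)$, so $\|\widehat v\|=S_*+o_P(1)$. Moreover, $\|\mathbb M\widehat\alpha\|_N=o_P(\sqrt\gamma)$ by (B.2), $\bar\epsilon=O_P(\sqrt{\delta\gamma})$ and $\theta\to0$. The limit of $\rho^2/\gamma$ follows from the definition of $\rho$.

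**Step 3. Almost all of $H$ is feasible in (6).** A subscript $H$ selects rows. The set $H$ is independent of $U$, and $|H|=o_P(T)$. The usual bound on the norm of a Gaussian matrix then gives $\|U_H\|\le1+o_P(1)$. By Step 1 and $s\gamma\to0$,

$$\|D_HQ^{-1/2}\|\le\|\beta_H\|\,\|F'Q^{-1/2}\|+\frac{\sigma\|U_H\|}{\sqrt\gamma}\le\frac{\sigma+o_P(1)}{\sqrt\gamma}.$$

Consequently,

$$\sum_{i\in H}(\widehat\alpha_i-\alpha_i)^2\le2\sum_{i\in H}\epsilon_i^2+2\|D_HQ^{-1/2}\|^2\Delta^2=o_P(1)=o_P(sa^2).$$

As in Section B.4, $\max_{i,j}c_j\mathrm{se}_i=O_P(\sqrt{\log N/T})=o_P(a)$. So there is $H'\subset H$, with $|H'|=(1+o_P(1))s$, on which $g_{ij}\ge(1-o_P(1))a$ uniformly in $i$ and $j$. For every $j$,

$$\Big\|\sum_{i\in H'}q_{ij}q_{ij}'\Big\|\le(1+o_P(1))\frac{\rho^2\sigma^2}{\gamma a^2}=(\tau^*+o_P(1))\,|H'|.$$

Since $\tau_0\to\tau>\tau^*$, the indicator of $H'$ is feasible for every $j$ with probability tending to one. The last index has $k_j=1$, so S3 chooses some $j$, and that $j$ has $\Omega_j\ge|H'|$.

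**Step 4. Almost all the weight is on $H$.** By (B.3) and $\delta\to0$, we have $\Lambda=o_P(1)$. By Step 2, $\Delta/\rho=o_P(1)$. Every fund outside $H$ is null, so (B.4) gives

$$\sum_{i\in H}\omega_i\ge(1-o_P(1))\,\Omega_j\ge(1-o_P(1))\,s.$$

The sampling in S4 loses fewer than one fund in expectation. Hence the power tends to one. Q.E.D.

### B.7 Proof of Proposition 2

Take $w$ and $\mathcal G$ as in the proof of Proposition 1(ii). On $\mathcal G$, put

$$\epsilon_i=\frac1{T\bar m}\sum_t(m_tr_{it}-\alpha_{it}).$$

That proof gives $\|v\|\le\bar S$ on $\mathcal G$ and the tail bound for $\epsilon_i$, so (B.3) holds.

On $\mathcal G$, a fund with $\sum_t\alpha_{it}\le0$ satisfies $\bar r_i-d_i'v=T^{-1}\sum_tw_tr_{it}\le\epsilon_i$. If also $\epsilon_i\le c_j\mathrm{se}_i$, then $g_{ij}\le d_i'v$. Hence (B.4) holds for these null hypotheses, with $e=v$ and $\Delta=\|v\|\le\rho$. This gives $\mathrm{FDR}\le\tau_0+2\delta\le\tau$.

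The last claim follows from the first inequality of Lemma 2, because $\|\sum_{i\in\mathcal B}q_{ij}q_{ij}'\|\le\bar S^2\|\widehat\Sigma_{\mathcal{BB}}\|/g^2$. Q.E.D.
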